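# Which networks of coupled oscillators are dissipative?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coupling matrix is dissipative, in the sense of Medvedev, if the sum of the squared differences of consecutively numbered phases is a strict Lyapunov function for the linearized phase equation. We ask which undirected networks have this property. Among simple graphs on $N$ labeled vertices, the dissipative ones form the fraction $\exp\{-(\frac{4-2\sqrt2}{3\pi}+o(1))N^{3/2}\}$, whether or not the vertices may be renumbered. For networks of bounded degree, we find a dichotomy. If the weights come from a fixed finite set, large dissipative networks are never expanders. With arbitrary weights in $[0,1]$, there are networks of bounded degree and of every large size whose dissipation rate is bounded away from zero.

## 1. Introduction

Consider $N$ identical oscillators joined by undirected links:
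$$\dot x^{(i)}=f(x^{(i)})+g\sum_{j=1}^N w_{ij}\,(x^{(j)}-x^{(i)}),\qquad i=1,\dots,N,\tag{1.1}$$
where $f$ is smooth, $g>0$, and $w_{ij}=w_{ji}\ge0$. We call the weighted graph $G=(w_{ij})$ a network. Its degree is the largest number of neighbors of a vertex. Its Laplacian $L$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$. Let $S$ be the $(N-1)\times N$ matrix with $(Sx)_i=x_{i+1}-x_i$. Near a synchronous limit cycle, the phase differences $\phi=S\theta$ satisfy, to first order,
$$\dot\phi=-g\hat L\phi,\qquad \hat LS=SL.\tag{1.2}$$
Medvedev [1] calls the coupling dissipative if $y^T\hat Ly>0$ for all $y\neq0$. The nearest-neighbor chain and the complete graph are dissipative. How many other graphs are? Does it help to renumber the oscillators? Can a sparse network dissipate at a rate independent of its size?

Stability of synchrony in general networks is usually studied through the master stability function [2] or through Lyapunov functions built from the graph [3]. Dissipative matrices were introduced in [1] as an algebraic alternative and were studied further in [4]. It is shown in [1] that they include many matrices with negative weights, to which [3] does not apply. To our knowledge, the reverse question, which ordinary graphs are dissipative, has not been considered.

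This question is not settled by the spectrum. Dissipativity is described in [1] as necessary for exponential stability, but it is only sufficient. The eigenvalues of $\hat L$ are $\lambda_2,\dots,\lambda_N$, so (1.2) is stable for every connected network (cf. [5, Theorem 3.3]). Dissipativity says in addition that $|\phi|$ has no transient growth. In [5], $S$ is replaced by a matrix with orthonormal rows, which removes this distinction for undirected networks. Random graphs and expanders (families with bounded degree and $\lambda_2$ bounded away from zero) then emerge as very good designs. We keep the original $S$, and for it these two classes behave quite differently.

We prove three results.

* The fraction of simple graphs that are dissipative is $\exp\{-(c_*+o(1))N^{3/2}\}$, where $c_*=(4-2\sqrt2)/(3\pi)$ (Theorem 2).
* With bounded degree and weights in a fixed finite set, dissipativity forces $\lambda_2\to0$ as $N\to\infty$ (Theorem 5). In particular, no numbering makes a large unweighted expander dissipative.
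* With bounded degree and arbitrary weights in $[0,1]$, the dissipation rate can stay bounded away from zero (Theorem 6).

The first result is a small-ball estimate for a sum of matrices with random signs. The general lower bounds of Akbas and Sra [6] require the radius to dominate a variance parameter, which fails here, and they do not identify the constant in the exponent. We use a sequential sampler in the spirit of Klein [7] and of Alweiss, Liu, and Sawhney [8]. The closest predecessor of the second result is Klawe's theorem [9] that one-dimensional affine maps with rational coefficients do not produce expanders. We assume no affine structure, and the main step is to derive one from dissipativity. The third result rests on the restricted spectral gap that Bourgain and Yehudayoff [10] found in constructing monotone expanders. We use the version of Boutonnet, Ioana, and Salehi Golsefidy [11].

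## 2. The analysis

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, $\delta_i$ for the coordinate vectors, and $\mathbf 1$ for the vector of ones. Positive constants $c,C$ do not depend on $N$. With the pseudoinverse $S^+$, we have $\hat L=SLS^+$.

**Definition 1.** The dissipation rate of $G$ is $\gamma(G)=\min_{|y|=1}y^T\hat Ly$. The network is dissipative if $\gamma(G)>0$.

Testing with an eigenvector of $\hat L$ gives $\gamma\le\lambda_2$.

**Theorem 2.** *Fix $\alpha<1/2$. The number of simple graphs on $\{1,\dots,N\}$ with $\gamma(G)>\alpha N$ is*
$$2^{\binom N2}\exp\Big\{-\Big(\frac{c_*}{1-2\alpha}+o(1)\Big)N^{3/2}\Big\},\qquad c_*=\frac{4-2\sqrt2}{3\pi}=0.1243\ldots\tag{2.1}$$
*The same formula counts the graphs that satisfy $\gamma>\alpha N$ after some renumbering.*

The second assertion follows from the first because $N!=e^{o(N^{3/2})}$. Before proving the first, we set up the notation and state two lemmas.

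Let $n=\binom N2$, and index the coordinates of $z\in\mathbb R^n$ by pairs $e=\{i,j\}$. Let $\Xi=\Xi(z)$ be the symmetric matrix with entries $z_{ij}$ and zero diagonal, and put
$$E=\operatorname{diag}(\Xi\mathbf 1)-\Xi,\qquad X=SES^+.$$
A uniformly random graph has $w_{ij}=(1+\xi_{ij})/2$ with $\xi$ uniform in $\{\pm1\}^n$. Then $\hat L=\frac N2I+\frac12X(\xi)$, so $\gamma>\alpha N$ is the event
$$\mathcal A_\beta=\{\beta NI+X+X^T\succ0\},\qquad \beta=2(1-2\alpha).$$
We must show that $\log\mathbb P(\mathcal A_\beta)=-(2c_*/\beta+o(1))N^{3/2}$ for each $\beta>0$.

The singular value decomposition of $S$ is $Su_k=s_kv_k$, $1\le k<N$, where
$$u_k(i)=\sqrt{\tfrac2N}\cos\tfrac{\pi k(i-1/2)}N,\qquad s_k=2\sin\tfrac{\pi k}{2N}\in\big[\tfrac{2k}N,\tfrac{\pi k}N\big].$$
In this section, $E_{jk}$ denotes $u_j^TEu_k$, so that
$$v_j^TXv_k=(s_j/s_k)E_{jk}.\tag{2.2}$$
The large factor $1/s_k$ amplifies the slow modes. We will see that a dissipative graph has to suppress order $\sqrt N$ of them, at a cost of order $N$ each.

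Let $K=\lfloor N^{3/5}\rfloor$, $\tau=N^{-1/5}$, and $\Phi z=(E_{jk})_{j>K\ge k}$. Then
$$\Phi\Phi^T\succeq I,\qquad |\Phi z|\le|z|+\sqrt{2K/N}\,|\Xi\mathbf 1|.\tag{2.3}$$
The second inequality follows from $\sum_{j>k}(u_j^T\Xi u_k)^2\le\frac12\|\Xi\|_F^2=|z|^2$ and $u_k(i)^2\le2/N$. For the first, given $b=(b_{jk})_{j>K\ge k}$, put $B=\frac12\sum b_{jk}(u_ju_k^T+u_ku_j^T)$. Since $B\mathbf 1=0$,
$$|\Phi^Tb|^2=\sum_{i<l}(B_{ii}+B_{ll}-2B_{il})^2=2\|B\|_F^2+N\sum_iB_{ii}^2+(\operatorname{tr}B)^2\ge2\|B\|_F^2=|b|^2.$$

A random vector $\zeta$ is $v$-subgaussian if $\mathbb Ee^{b^T\zeta}\le e^{v|b|^2/2}$ for all $b$. For such a vector and any matrix $A$, Theorem 1 of [12] gives
$$\mathbb P\big\{|A\zeta|>\sqrt v\,(\|A\|_F+\sqrt{2r}\,\|A\|)\big\}\le e^{-r}.\tag{2.4}$$
If $z$ is $2$-subgaussian, a union bound over a $\frac14$-net of the sphere gives
$$\mathbb P\{\|\Xi(z)\|>r\}\le2\cdot9^Ne^{-cr^2}.\tag{2.5}$$

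The next lemma compares signs with Gaussian variables. It is proved in the Appendix. For an $n\times n$ matrix $M\succeq0$ and a given order of the coordinates, define $a_e\ge0$ by
$$1+a_e=\min\{z^T(I+M)z:\ z_e=1,\ z_{e'}=0\text{ for }e'<e\}.\tag{2.6}$$
Let $\Psi(x)=\log(1+x)-x/(1+x)$. This function increases on $[0,\infty)$, and $\Psi(0)=0$.

**Lemma 3.** *Suppose that $0<a\le1$ and $a_e\le a$ for all $e$.*

*(i) For uniform signs $\xi$, $\ \log\mathbb Ee^{-\xi^TM\xi/2}\le-\frac12(1-Ca)\log\det(I+M)$.*

*(ii) There are random vectors $\sigma\in\{\pm1\}^n$ and $z\in\mathbb R^n$ such that $\mathbb P(z\ne\sigma)\le2ne^{-1/(2\sqrt a)}$ and*
$$\mathbb Ee^{b^Tz}\le\exp\{\tfrac{1+a}2\,b^T(I+M)^{-1}b\}\quad\text{for all }b.\tag{2.7}$$
*The relative entropy of $\sigma$ with respect to the uniform law is at most*
$$\tfrac12(1+\sqrt a)\,\big[\operatorname{tr}\Psi(M)+a\log\det(I+M)\big].$$

The diagonal entries of our matrices $M$ need not be small. The numbers $a_e$ are small nevertheless, provided that long links come before short ones.

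**Lemma 4.** *Order the pairs by nonincreasing $|i-j|$. Suppose that $M\succeq0$ and*
$$z^TMz\le\frac{\|X\|_F^2}{\beta^2N}+\tau|\Xi\mathbf 1|^2\quad\text{for all }z.\tag{2.8}$$
*Then $\max_ea_e\le CN^{-1/5}$.*

*Proof.* Let $e=\{i,j\}$, $i<j$, and $h=\lceil\sqrt N\rceil$. If $j-i\le2h$, test (2.6) with the indicator of $e$. Then $X=S(\delta_j-\delta_i)\mathbf 1_{[i,j)}^T$, so $a_e\le Ch/N+2\tau$.

If $j-i>2h$, define $z$ by $\Xi=pq^T+qp^T$, where
$$p=\delta_i-h^{-1}\mathbf 1_{(i,i+h]},\qquad q=\delta_j-h^{-1}\mathbf 1_{[j-h,j)}.$$
Then $z_e=1$, and all other pairs in the support of $z$ are strictly shorter than $e$. Moreover, $|z|^2=(1+1/h)^2$ and $\Xi\mathbf 1=0$. Up to sign, the entries of $p^TS^+$ are the partial sums of $p$. Hence $|p^TS^+|^2\le h$, and likewise for $q$. Therefore $\|X\|_F^2\le Ch$ and $a_e\le3/h+Ch/N$. $\square$

We now compute the exponent. With $\lambda(u)=4\sin^2(\pi u/2)$ and $r=\sqrt{1+8t}$, let
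$$F(t)=\frac12\int_0^1\log(1+2t\lambda)\,du=\log\frac{1+r}2,\qquad F'(t)=\int_0^1\frac{\lambda\,du}{1+2t\lambda}=\frac4{r(1+r)}.$$
Define $t_k\ge0$ by
$$F'(t_k)=\min\{2,\ \beta^2Ns_k^2\}.\tag{2.9}$$
Since $F'(0)=2$ and $tF'(t)\le1/2$,
$$t_k=0\ \text{ for }k>C\sqrt N,\qquad 2t_ks_k^2\le\frac1{\beta^2N},\qquad\sum_k\log(1+8t_k)=O(\sqrt N).\tag{2.10}$$
Put
$$\mathcal R=N\sum_k\big(F(t_k)-t_kF'(t_k)\big)=N\int_0^\infty\sum_k\big(F'(t)-\beta^2Ns_k^2\big)_+dt.$$
The sum under the integral, divided by $\sqrt N$, tends to $\frac2{3\pi\beta}F'(t)^{3/2}$ and is at most $CF'(t)^{3/2}$. By dominated convergence,
$$\frac{\mathcal R}{N^{3/2}}\to\frac2{3\pi\beta}\int_0^\infty F'(t)^{3/2}dt=\frac4{3\pi\beta}\int_1^\infty\frac{dr}{r^{1/2}(1+r)^{3/2}}=\frac{2c_*}\beta.\tag{2.11}$$

*Proof of Theorem 2.* **Upper bound.** By (2.5), $\|\Xi\|\le N^{4/5}$ outside an event of probability at most $e^{-cN^{8/5}}$, which is negligible. Assume this bound and $\mathcal A_\beta$. Then $|\Xi\mathbf 1|\le N^{13/10}$. It follows that $|E_{kk}|\le3N^{4/5}$ for all $k$, and that the set
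$$J=\{i:|(\Xi\mathbf 1)_i|>N^{9/10}\}$$
has at most $N^{4/5}$ elements. Let $\Pi_J$ be the orthogonal projection onto
$$\big\{y\in\operatorname{span}(v_j:j\ge N^{19/20}):\ (S^Ty)_i=0\text{ for }i\in J\big\}.$$
This subspace has codimension $o(N)$. A unit vector $y$ in it satisfies $|S^+y|\le N^{1/20}$ and $|ES^Ty|\le4N^{9/10}$, so $y^TXy=o(N)$. If $t_k>0$, then also
$$|v_k^TXy|\le s_k\|E\|N^{1/20}=o(N),$$
because $\|E\|\le2N$. Apply the Cauchy–Schwarz inequality for the positive form $\beta NI+X+X^T$ to the orthogonal vectors $y$ and $v_k$. Taking the supremum over $y$, we get
$$|\Pi_JXv_k|\le(1+o(1))\beta N\quad\text{whenever }t_k>0,\tag{2.12}$$
with a uniform error term.

Now fix a set $J$ with at most $N^{4/5}$ elements, and define $M$ by
$$z^TMz=\sum_{k\le K}2t_ks_k^2\,|\Pi_JXv_k|^2.$$
By (2.10), it satisfies (2.8). By (2.2), $M=\Phi^TQ\Phi$, where $Q$ is block diagonal with blocks $2t_k\Sigma\Pi_J\Sigma$. Here $\Sigma=\operatorname{diag}(s_j)_{j>K}$, and $\Pi_J$ is written in the basis $(v_j)_{j>K}$. The matrix $\Sigma^2-\Sigma\Pi_J\Sigma$ has rank $o(N)$. Thus (2.3), eigenvalue interlacing, and (2.10) yield
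$$\tfrac12\log\det(I+M)\ge\tfrac12\log\det(I+Q)\ge N\sum_kF(t_k)-o(N^{3/2}).$$
On the other hand, (2.12) and (2.9) imply
$$\tfrac12\xi^TM\xi\le(1+o(1))N\sum_kt_kF'(t_k).$$
By Markov's inequality and Lemmas 3(i) and 4, the probability of (2.12) is at most $\exp\{-\mathcal R+o(N^{3/2})\}$. Summing over the at most $2^N$ sets $J$ gives the upper bound.

**Lower bound.** This time let $Q=\operatorname{diag}(2t_ks_j^2)_{j>K\ge k}$, and define $M$ by
$$z^TMz=(\Phi z)^TQ\,\Phi z+\tau|\Xi\mathbf 1|^2.$$
Again (2.8) holds. Take $\sigma$ and $z$ from Lemma 3(ii) with $a=CN^{-1/5}$. Then $z=\sigma$ with probability $1-o(1)$.

We first estimate the entropy. On the subspace $\{\Xi\mathbf 1=0\}$, of codimension at most $N$, the map $\Phi$ is a contraction by (2.3). By the min-max principle, the $(i+N)$-th largest eigenvalue of $M$ is at most the $i$-th largest eigenvalue of $Q$, with the spectrum of $Q$ padded by zeros. Also $\|M\|\le N^C$. Comparing sums of increasing functions with integrals, we obtain
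$$\tfrac12\operatorname{tr}\Psi(M)\le\tfrac12\operatorname{tr}\Psi(Q)+O(N\log N)\le\mathcal R+O(N\log N).$$
In the same way, $\log\det(I+M)=O(N^{3/2})$. So the relative entropy $\mathcal K$ of $\sigma$ is at most $\mathcal R+o(N^{3/2})$.

Next we estimate $X=X(z)$. Let $\Pi$ project onto $\operatorname{span}(v_1,\dots,v_K)$, and write
$$X=X(I-\Pi)+\Pi X\Pi+Y,\qquad Y=(I-\Pi)X\Pi.$$
By (2.7), $z$ is $2$-subgaussian. From (2.5) and a union bound on the row sums, $\|E\|\le C\sqrt{N\log N}$ with probability $1-o(1)$. On this event,
$$\|X(I-\Pi)\|\le2\|E\|/s_K=o(N).$$
Each $E_{jk}$ is a linear form in $z$ with coefficients at most $8/N$ in absolute value, so $\mathbb EE_{jk}^2\le C$. Hence
$$\mathbb E\|\Pi X\Pi\|_F^2\le C\sum_{j,k\le K}j^2/k^2\le CK^3=o(N^2).$$

To treat $Y$, put $\zeta=(I+Q)^{1/2}\Phi z$. By (2.3) and the Cauchy–Schwarz inequality, for every $z$,
$$|\zeta|^2\le\Big(1+\frac{2K}{N\tau}\Big)z^T(I+M)z.$$
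Together with (2.7), this shows that $\zeta$ is $(1+o(1))$-subgaussian. For a unit vector $y=\sum_{k\le K}y_kv_k$, we have $Yy=A_y\zeta$ in the basis $(v_j)$. The rows of $A_y$ are orthogonal, and the $j$-th row has squared length
$$\sum_k\frac{y_k^2}{s_k^2}\cdot\frac{s_j^2}{1+2t_ks_j^2}.$$
The last fraction is at most $4/(1+8t_k)\le2F'(t_k)$, and its sum over $j$ is at most $NF'(t_k)$. By (2.9),
$$\|A_y\|_F^2\le\beta^2N^2,\qquad\|A_y\|^2\le2\beta^2N.$$
Apply (2.4) with $r=N^{4/5}$ to a $1/N$-net of the vectors $y$ that has at most $(3N)^K$ points. This gives $\|Y\|\le(1+o(1))\beta N$ with probability $1-o(1)$.

Since $Y$ is an off-diagonal block, $\|Y+Y^T\|=\|Y\|$. Consequently, for each fixed $\beta'>\beta$, the vector $\sigma$ belongs to $\mathcal A_{\beta'}$ with probability $p=1-o(1)$. The data processing inequality gives
$$\mathcal K\ge-p\log\mathbb P(\xi\in\mathcal A_{\beta'})-\log2.$$
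Hence $\log\mathbb P(\xi\in\mathcal A_{\beta'})\ge-\mathcal R-o(N^{3/2})$. It remains to use (2.11) and let $\beta\uparrow\beta'$. $\square$

## 3. Generalizations: sparse and weighted networks

Theorem 2 says nothing about graphs of bounded degree, since there are only $e^{O(N\log N)}$ of them. We now turn to this case and allow weights.

**A) Weights from a finite set.**

**Theorem 5.** *Fix $d\in\mathbb N$, $\gamma_0\in\mathbb R$, and a finite set $\mathcal W\subset(0,\infty)$. Consider a sequence of networks with $N\to\infty$, degree at most $d$, nonzero weights in $\mathcal W$, and $\gamma\ge\gamma_0$. Then $\lambda_2\to0$.*

Thus, along any family of unweighted expanders, $\gamma\to-\infty$ however the vertices are numbered.

*Proof.* It suffices to show that every subsequence has a further subsequence along which $\lambda_2\to0$. We use standard facts on functions of bounded variation from [13, Chapter 3]: compactness, slicing, the product rule with a Lipschitz function, and the planar Sobolev inequality $\|u\|_{L^2}\le C|Du|(\mathbb R^2)$.

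*Step 1: $\|\hat L\|_F^2=O(N)$.* Let $H=\frac12(\hat L+\hat L^T)-\gamma_0I\succeq0$, and let $\Pi_p$ project onto the span of the $v_k$ with $2^p\le k<2^{p+1}$. Within such a block $s_j/s_k\le2$, so $\|\Pi_p\hat L\Pi_p\|\le2\|L\|\le C$. Positivity gives
$$\|\Pi_pH\Pi_q\|^2\le\|\Pi_pH\Pi_p\|\,\|\Pi_qH\Pi_q\|\le C.$$
This block has rank at most $2^{\min(p,q)}$. Summing over $p,q\le\log_2N$, we get $\|H\|_F^2=O(N)$. Finally,
$$\|\hat L\|_F^2=\tfrac12\|\hat L+\hat L^T\|_F^2-\operatorname{tr}\hat L^2,\qquad \operatorname{tr}\hat L^2=\operatorname{tr}L^2\ge0.$$

*Step 2: the continuum limit.* Let $\bar d=d\max\mathcal W$ and $A=\bar dI-L$. This matrix is symmetric and entrywise nonnegative. Each row has sum $\bar d$ and at most $d+1$ nonzero entries. The partial sums $m_{il}=\sum_{j\le l}A_{ij}$ belong to a finite set independent of $N$.

Applying $(\bar dI-\hat L)S=SA$ to $\mathbf 1_{(l,N]}$ shows that the entries of $\bar dI-\hat L$ are $m_{il}-m_{i+1,l}$. Their nonzero values are bounded away from zero, so Step 1 gives
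$$\sum_{i,l}|m_{i+1,l}-m_{il}|+\sum_{i,l}|m_{i,l+1}-m_{il}|=O(N).\tag{3.1}$$
Here the second sum is simply at most $\bar dN$.

Divide $[0,1]^2$ into $N^2$ equal cells. On the cell $(i,l)$, let the function $m_N$ equal $m_{il}$, and let the measure $\mu_N$ have density $NA_{il}$. By (3.1), the total variations of the $m_N$ are bounded. Along a subsequence, $\mu_N\to\mu$ weakly and $m_N\to m$ in $L^1$. The function $m$ has bounded variation and takes finitely many values. The measure $\mu$ is symmetric, and its marginals are $\bar d$ times Lebesgue measure.

The $x$-derivative of $\mu_N([0,x]\times[0,y])$ is bounded and equals $m_N$ outside $O(N)$ cells. Hence the Lipschitz function $U(x,y)=\mu([0,x]\times[0,y])$ satisfies
$$\nabla U(x,y)=\big(m(x,y),m(y,x)\big)\quad\text{a.e.}\tag{3.2}$$

*Step 3: almost everywhere, $U$ agrees with one of countably many affine functions.* Fix a value $(a,b)$ of $\nabla U$. The set $\Omega=\{\nabla U=(a,b)\}$ has finite perimeter. Let $V=U-ax-by$, extended to a Lipschitz function on the plane. Since $\nabla V=0$ a.e. on $\Omega$, for $\chi\in C^1(\mathbb R)$ we have
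$$D\big(\chi(V)\mathbf 1_\Omega\big)=\chi(V)\,D\mathbf 1_\Omega.$$
Let $\nu$ and $\rho$ be the images under $V$ of area on $\Omega$ and of $|D\mathbf 1_\Omega|$. The Sobolev inequality gives $\|\chi\|_{L^2(\nu)}\le C\|\chi\|_{L^1(\rho)}$. Therefore $\nu(J)^{1/2}\le C\rho(J)$ for all half-open intervals $J$.

As in Lions' concentration lemma [14], this forces $\nu$ to be atomic. Indeed, suppose that its nonatomic part has mass $\varepsilon>0$. Splitting this mass equally among $k$ disjoint intervals gives $\sqrt{k\varepsilon}\le C\rho(\mathbb R)$ for every $k$, which is impossible. Thus there is a countable set $Z$ such that
$$U-x\,\partial_xU-y\,\partial_yU\in Z\quad\text{a.e.}\tag{3.3}$$

*Step 4: $\mu$ is carried by countably many lines.* For almost every $x$, the right-hand side of (3.2) is, up to a null set, a step function of $y$ with finitely many steps. On each step, $U(x,y)=ax+by+c$, where $(a,b)$ is the value of the step and $c\in Z$ by (3.3).

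Disintegrate $\mu=\int\delta_x\otimes\mu_x\,dx$. By (3.2), $m(x,\cdot)$ is the distribution function of $\mu_x$. For almost every $x$, $\mu_x$ has no mass at $0$ or $1$, so it is carried by the interior jumps of $m(x,\cdot)$. At such a jump $y$, continuity of $U$ gives
$$(a-a')x+(b-b')y+c-c'=0,\qquad a\ne a'.$$
The case $b=b'$ can occur for only countably many $x$. Otherwise, $y$ is the image of $x$ under one of countably many invertible affine maps. Let $\Gamma$ be the group that they generate. Then $\mu$ is carried by the orbit relation of $\Gamma$.

*Step 5: test vectors.* The group $\Gamma$ is countable and solvable, hence amenable. The orbit relation of a nonsingular action of a countable amenable group is, off a null set, an increasing union of Borel equivalence relations $R_k$ with finite classes [15]. Apply this to the action of $\Gamma$ on $\mathbb R$, and restrict the $R_k$ to $[0,1]$. Then $\varepsilon_k=\mu([0,1]^2\setminus R_k)\to0$.

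The map sending $x$ to the least element of its $R_k$-class has finite fibers, so its law has no atoms. Composing it with its distribution function, we obtain a function $\varphi$ that is uniformly distributed on $[0,1]$ and constant on classes. Thus
$$\operatorname{var}\varphi=\tfrac1{12},\qquad\int(\varphi(x)-\varphi(y))^2d\mu\le\varepsilon_k.$$
For a continuous nonconstant $\psi$, the test vectors $(\psi(i/N))_{i\le N}$ give
$$\limsup\lambda_2\le\frac{\int(\psi(x)-\psi(y))^2d\mu}{2\operatorname{var}\psi}.$$
The right-hand side is continuous in $\psi\in L^2$, because the marginals of $\mu$ are multiples of Lebesgue measure. Letting $\psi\to\varphi$ gives $\limsup\lambda_2\le6\varepsilon_k$ for every $k$. $\square$

**B) Arbitrary weights.** In the proof above, finiteness of $\mathcal W$ forced the links to lie along straight lines. Continuously varying weights allow them to follow the graphs of Möbius maps.

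**Theorem 6.** *There are $d\in\mathbb N$ and $c_0>0$ such that, for every sufficiently large $N$, some network on $N$ vertices has degree at most $d$, weights in $[0,1]$, and $\gamma\ge c_0$.*

*Proof.* Identify the projective line with $\mathbb T=\mathbb R/\mathbb Z$ by the angle. For $h\in SL_2(\mathbb R)$, let $U_hu=\sqrt{h'}\,u\circ h$, a unitary operator on $L^2(\mathbb T)$. We use the following case of [11, Corollary C]. *Every neighborhood of the identity contains a finite set $\mathcal T$ such that*
$$P=\frac1{2|\mathcal T|}\sum_{h\in\mathcal T}(U_h+U_{h^{-1}})$$
*satisfies $\|Pu\|_2\le\frac12\|u\|_2$ for all $u$ orthogonal to some finite-dimensional subspace $\mathcal V$.*

Choose the neighborhood so that all the maps involved satisfy $|h'-1|\le0.1$. The operator $P$ is a self-adjoint contraction that preserves positivity. The function $P1$ is smooth, with values in $[0.9,1.1]$.

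*Step 1: an estimate for derivatives.* Let $u\in H^1(\mathbb T)$. Approximating an orthonormal basis of $\mathcal V$ by smooth functions and integrating by parts, we bound the norm of the projection of $u'$ onto $\mathcal V$ by $0.1\|u'\|_2+C\|u\|_2$. Also
$$(U_hu)'=h'\,U_h(u')+(\sqrt{h'})'\,u\circ h.$$
It follows that
$$\|(Pu)'\|_2\le\|P(u')\|_2+0.1\|u'\|_2+C\|u\|_2\le0.7\|u'\|_2+C\|u\|_2.\tag{3.4}$$

*Step 2: discretization.* In this proof, let $n=2N$. For vectors indexed by $\mathbb Z/n\mathbb Z$, put $\langle x,y\rangle=n^{-1}\sum x_iy_i$, $\|x\|_2^2=\langle x,x\rangle$, and $(\partial x)_i=n(x_{i+1}-x_i)$. Let $\chi_i$ be the piecewise linear hat function at the point $i/n$. Set $Jx=\sum x_i\chi_i$, so that $(J^*u)_i=n\int u\chi_i$.

The maps $J$ and $J^*$ are contractions, and $\|(Jx)'\|_2=\|\partial x\|_2$. Since $\partial J^*u=J^*[n(u(\cdot+1/n)-u)]$, we also have $\|\partial J^*u\|_2\le\|u'\|_2$. By (3.4), the matrix $W=J^*PJ$ satisfies
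$$\|\partial Wx\|_2\le0.7\|\partial x\|_2+C\|x\|_2.$$
Its entries $W_{ij}=n\int\chi_iP\chi_j$ are symmetric and nonnegative. Each row has at most $C$ nonzero entries, because the maps are Lipschitz. The vector of row sums $\omega=J^*P1$ satisfies $0.9\le\omega_i\le1.1$ and $|(\partial\omega)_i|\le C$.

Let $L_1=\operatorname{diag}(\omega)-W$. Using $\partial(\omega x)_i=\omega_{i+1}(\partial x)_i+x_i(\partial\omega)_i$, we obtain
$$\langle\partial x,\partial L_1x\rangle\ge0.2\|\partial x\|_2^2-C\|x\|_2\|\partial x\|_2\ge0.1\|\partial x\|_2^2-C_1\|x\|_2^2.\tag{3.5}$$

*Step 3: the slow modes.* Let $(L_2x)_i=2x_i-x_{i+s}-x_{i-s}$ with $s=\lfloor\sqrt2\,n\rfloor$. Subtracting a constant, assume that $x$ has mean zero. On the $k$-th Fourier mode, $-N<k\le N$, the multiplier of $\partial$ has modulus at least $4|k|$. If $y_k$ are the Fourier coefficients of $\partial x$, then (3.5) gives
$$\langle\partial x,\partial(L_1+tL_2)x\rangle\ge\sum_{k\ne0}\Big(0.1-\frac{C_1}{16k^2}+4t\sin^2\frac{\pi ks}n\Big)|y_k|^2.$$
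Choose $k_0$ with $C_1/(16k_0^2)\le0.05$. For $0<|k|\le k_0$, we have $\sin^2(\pi ks/n)\to\sin^2(\pi k\sqrt2)>0$. Hence there is a fixed $t>0$ such that, for all large $N$ and all $x$,
$$\langle\partial x,\partial(L_1+tL_2)x\rangle\ge0.05\|\partial x\|_2^2.\tag{3.6}$$

*Step 4: folding the circle.* Average the weights of $L_1+tL_2$ with their image under the reflection $i\mapsto1-i$, and call the result $\tilde w$. Inequality (3.6) is preserved. On vectors with $x_i=x_{1-i}$, the averaged Laplacian acts as the Laplacian $L$ of the symmetric weights
$$w_{ij}=\tilde w_{ij}+\tilde w_{i,1-j},\qquad 1\le i\ne j\le N.$$
For such vectors, $\partial x$ vanishes at $i=0$ and $i=N$. So (3.6) becomes $(Sx)^TSLx\ge0.05|Sx|^2$ for all $x\in\mathbb R^N$. The degree and the weights are bounded independently of $N$. Dividing the weights by a constant completes the proof. $\square$

**C) Nonperiodic attractors.** Suppose that $\|Df\|\le b$, $b>0$, along a synchronous solution of (1.1), periodic or not. As in [1, Section 3], the consecutive differences $y$ in the linearized system satisfy $\dot y=(I\otimes Df-g\hat L\otimes I)y$. Hence
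$$|y(t)|\le e^{(b-g\gamma)t}|y(0)|.$$
For the networks of Theorem 6, any $g>b/c_0$ therefore gives monotone exponential decay, uniformly in $N$. For bounded degree and a fixed finite set of weights, Theorem 5 and $\gamma\le\lambda_2$ show that, for every fixed $g$, the criterion $g\gamma>b$ fails once $N$ is large.

## 4. Example

The star on $N\ge3$ vertices shows how $\gamma$ and $\lambda_2$ separate. Here $\lambda_2=1$. If the hub has number $h$, then $Lx=x-x_h\mathbf 1+(Nx_h-\sum_ix_i)\delta_h$. Therefore
$$\hat L=I+pq^T,\qquad p=S\delta_h,\qquad q_l=\begin{cases}l,&l<h,\\ l-N,&l\ge h.\end{cases}$$
Since $p^Tq=N-1$,
$$\gamma=\tfrac12\big(N+1-|p|\,|q|\big).\tag{4.1}$$
With the hub in the middle, $|p|^2|q|^2=4,12,20,38,56$ for $N=3,\dots,7$, so $\gamma>0$ in these cases. For every position of the hub, $|p|^2|q|^2\ge(N^3-N)/6$, which exceeds $(N+1)^2$ when $N\ge8$. Thus a star has a dissipative numbering if and only if $N\le7$.

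## 5. Discussion

Every connected network damps the phase differences in (1.2) eventually, but very few simple graphs damp them without a transient. By (2.2), a generic coupling converts a slow mode, which is nearly invisible in consecutive differences, into fast modes. Theorem 2 gives the exact leading cost of preventing this conversion.

In sparse networks the same requirement becomes a rigidity condition. With finitely many weights, the links concentrate along lines, and amenability of the affine group rules out expansion. Continuous weights give access to $SL_2(\mathbb R)$, and the obstruction disappears. The proof of Theorem 5 uses compactness and gives no rate, so the largest possible $\gamma$ for unweighted graphs of a given degree remains to be determined. We have also not estimated the constants in Theorem 6.

## Appendix. Proof of Lemma 3

Completing squares, starting from the last coordinate, gives
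$$z^T(I+M)z=\sum_e(1+a_e)(z_e-m_e)^2,\qquad\prod_e(1+a_e)=\det(I+M),\tag{A.1}$$
where $m_e$ is a linear function of the coordinates preceding $e$, and $a_e$ is as in (2.6).

(i) For signs, put $\ell_e=(1+a_e)m_e$. Then (A.1) reads
$$\xi^TM\xi=\sum_e\Big(a_e-2\ell_e\xi_e+\frac{\ell_e^2}{1+a_e}\Big).$$
Conditionally on the preceding signs, the $e$-th factor of $e^{-\xi^TM\xi/2}$ has mean
$$\exp\Big\{-\frac{a_e}2+\log\cosh\ell_e-\frac{\ell_e^2}{2(1+a_e)}\Big\}\le\exp\Big\{-\frac{a_e}2+Ca_e^2\Big\}.$$
Indeed, for $|\ell|>4$ we have $\log\cosh\ell\le|\ell|\le\ell^2/4$. For $|\ell|\le4$ we have $\log\cosh\ell\le\ell^2/2-c\ell^4$, and $a_e\ell^2/2-c\ell^4\le Ca_e^2$.

Integrate the signs in reverse order and use $\sum a_e\ge\log\det(I+M)$. This proves (i) when $Ca\le1$. Otherwise (i) is trivial.

(ii) Generate the coordinates in order.

* If $|m_e|\le a^{1/4}$, let $\sigma_e$ be a sign with conditional mean $m_e$, and put $z_e=\sigma_e$.
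* Otherwise, let $\sigma_e$ be a fair sign, and put $z_e=m_e+\sigma_e$.

In both cases, $\eta_e=z_e-m_e$ has conditional mean zero and lies in an interval of length two determined by the past. By Hoeffding's lemma, $\eta$ is $1$-subgaussian.

We have $z=T\eta$ for a deterministic lower triangular matrix $T$ with unit diagonal. By (A.1), $T^T(I+M)T=\operatorname{diag}(1+a_e)$. Therefore
$$(I+M)^{-1}\preceq TT^T\preceq(1+a)(I+M)^{-1}.\tag{A.2}$$
This proves (2.7). It also shows that the coefficients of $m_e=\sum_{e'<e}T_{ee'}\eta_{e'}$ have sum of squares at most $a$. Hence $\mathbb P(|m_e|>a^{1/4})\le2e^{-1/(2\sqrt a)}$, which gives the bound on $\mathbb P(z\ne\sigma)$.

A sign with mean $m$ has relative entropy at most $\frac12m^2(1+m^2)$ with respect to a fair sign. Each $m_e$ is determined by the preceding coordinates of $\sigma$. By the chain rule, the relative entropy of $\sigma$ is at most $\frac12(1+\sqrt a)\sum_e\mathbb Em_e^2$. Finally,
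$$\sum_e\mathbb Em_e^2\le\operatorname{tr}TT^T-n=\sum_ea_e-\operatorname{tr}MTT^T\le(1+a)\log\det(I+M)-\operatorname{tr}M(I+M)^{-1},$$
by (A.2) and $a_e\le(1+a)\log(1+a_e)$. The last expression equals $\operatorname{tr}\Psi(M)+a\log\det(I+M)$. $\square$
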